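\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\leqa{\stackrel{+}{\leq}}
\def\geqa{\stackrel{+}{\geq}}
\def\leqm{\stackrel{\times}{\leq}}
\def\geqm{\stackrel{\times}{\geq}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\X{{\cal X}}
\def\a{\alpha}
\def\o{\omega}
\def\leak{\operatorname{leak}}

\begin{document}

\title{\bf Future Prediction Errors\\ Characterize Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let Solomonoff's predictor observe a string $x$, and let a computable
measure $\mu$ generate the continuation. Chernov, Hutter and
Schmidhuber bounded the future loss from above in terms of the
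randomness deficiency of $x$, and asked on which sequences it tends to
zero. We prove a converse that holds on every sequence: the largest
future loss among the prefixes of $x$ is $\log J\pm O(\log\log J)$,
where $J$ counts the records set by the deficiency. Hence a sequence is
Martin-L\"of random if and only if the future loss stays bounded along
it. On random sequences we determine the loss within a constant factor,
and we characterize the sequences on which it tends to zero. For a fair
coin these are the density-one points of $\Pi^0_2$ classes, a
randomness notion incomparable with 2-randomness.
\end{abstract}

\section{Introduction}

A forecaster reads a sequence symbol by symbol and assigns
probabilities to what comes next. The sequence is drawn from a
computable measure $\mu$ that the forecaster does not know.
Solomonoff~\cite{Sol64,Sol78} proposed a universal mixture $M$ for this
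task. Its expected log-loss, summed over all times, exceeds that of
$\mu$ by at most the Kolmogorov complexity $K(\mu)$. Once a string $x$
has been read, the relevant quantity is the expected excess $D(x)$ that
still lies ahead.

Chernov, Hutter and Schmidhuber~\cite{CHS07} bounded this \emph{future
loss} by $K_*(\mu|x*)+K(\lceil d(x)\rceil)+O(1)$. The first term is a
conditional complexity that is at most $K(\mu)+O(1)$. The second is the
complexity of the randomness deficiency $d(x)=\log(M(x)/\mu(x))$, and
is at most about $\log d(x)$ when $d(x)$ is large. So $D$ is bounded
along every Martin-L\"of random sequence. They also constructed
computable sequences along which $D$ is unbounded. Finally, they asked
for a wide class of sequences along which $D$ tends to zero, and
suggested the random ones.

That class turned out to be too large. Hutter and Muchnik~\cite{HM07},
and for all universal mixtures Lattimore and Hutter~\cite{LH15}, found
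random sequences on which even the next-symbol predictions fail to
converge. Novikov~\cite{Nov16} showed that the deficiency converges on
2-random sequences, and that on some sequences it falls by the
logarithm of its peak value. All these negative results concern
specially built sequences. They leave open whether small future loss
implies any randomness at all.

\paradot{What's new}
We describe the future loss on every individual sequence, for every
computable measure.

The main result, Theorem~\ref{thm:main}, is a two-sided bound. Let
$J(x)$ be the number of prefixes of $x$ at which $\lceil d\rceil$ sets
a record. Then the maximum of $D$ over the prefixes of $x$ is
$\log J(x)$, up to a term of order $\log\log J(x)+K(\mu)$. For a fair
coin $J$ is essentially the deficiency, so the logarithmic deficiency
term is attained along \emph{every} non-random sequence. It follows
that bounded future loss is equivalent to Martin-L\"of randomness. The
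same law holds for the worst-case loss and for the normalized
predictor. It also shows that along every non-random sequence the
forecasts of $M$ and $\mu$ come arbitrarily close to being mutually
singular.

On random sequences, Theorem~\ref{thm:order} gives $D$ at each time
within a constant factor. Theorem~\ref{thm:zero} then solves the
problem of~\cite{CHS07} by a necessary and sufficient condition that
does not depend on the universal machine.

\paradot{Related work}
The closest statement about all sequences that we know is due to Lempp,
Miller, Ng and Turetsky (quoted in~\cite{LHG11}): the ratio
$2^{-K(x)}/M(x)$ tends to zero along every sequence. Its rate was
studied by Andreev and Kumok~\cite{AK14} and by Bauwens and
Kuznetsov~\cite{BK26}. Our lower bound shares with that result the idea
that weight left idle at one node can be used further along the path.
Here, however, the idle weight is not enumerable. Huttegger, Walsh and
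Zaffora Blando~\cite{HWZ25} characterize Martin-L\"of randomness in a
different way, by summability of one-step divergences from every member
of a class of computable measures. Density-one points of arithmetical
classes were studied by Miyabe, Nies and Zhang~\cite{MNZ16}.

\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} fix the notation and the
quantities to be bounded. Section~\ref{sec:main} states the main
theorem and discusses its consequences. Section~\ref{sec:random} treats
random sequences, and Section~\ref{sec:prop} compares the resulting
randomness notion with standard ones. The two longer proofs are in
Sections~\ref{sec:proof} and~\ref{sec:norm}. Section~\ref{sec:disc}
concludes.

\section{Notation \& Definitions}\label{sec:not}

Background and the standard facts used below can be found
in~\cite{LV08,DH10}.

\paradot{Strings}
Let $\X$ be a finite alphabet with $|\X|\ge2$. The empty string is
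$\epsilon$, the length of $x$ is $\ell(x)$, and $\a_{1:l}$ or
$\a_{<l+1}$ denotes the first $l$ symbols of $\a$. We write
$u\preceq z$ if $z$ is a prolongation of $u$, with equality allowed,
and $u\prec z$ if it is a proper one. The word ``minimal'' refers to
this order. The set of infinite prolongations of $x$ is $[x]$. For a
function $F$ on strings and a set $A$ of strings we put
\[
 F^*(x):=\max_{u\preceq x}F(u),\qquad F(A):=\sum_{z\in A}F(z).
\]
Logarithms are binary. The signs $\leqa$ and $\leqm$ denote inequality
up to an additive or a multiplicative constant that does not depend on
$\mu$ or $x$.

\paradot{Semimeasures and complexity}
A semimeasure is a function $\rho\ge0$ on $\X^*$ with
$\rho(\epsilon)\le1$ and $\rho(x)\ge\sum_{b\in\X}\rho(xb)$. It is a
measure if equality holds throughout. We write
$\rho(y|x)=\rho(xy)/\rho(x)$. A function is \emph{enumerable} if it can
be computably approximated from below. $K$ is prefix complexity, and
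$K(\mu)\ge1$ is the complexity of an index of $\mu$.

\paradot{The environment}
Throughout, $\mu$ is a computable measure and $S:=\{x:\mu(x)>0\}$. A
sequence is \emph{possible} if all its prefixes lie in $S$. For
$x\in S$, let $\P_x$ and $\E_x$ be probability and expectation for
$\o\sim\mu$ conditioned on $[x]$. For a prefix-free set $A$ of
prolongations of $x$ we write $\P_x(A)=\mu(A)/\mu(x)$. The measure is
\emph{atomless} if every single sequence has measure zero.

\paradot{Effective classes}
For $H\subseteq\X^*$, let $H^\infty$ be the set of sequences with
infinitely many prefixes in $H$. The $\Pi^0_2$ classes are exactly the
sets $H^\infty$ with $H$ enumerable. They include all classes that are
effectively closed ($\Pi^0_1$) relative to the halting problem $0'$.
``Random'' means Martin-L\"of random for $\mu$, and ``2-random'' means
random relative to $0'$. A sequence is \emph{weakly 2-random} if it
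lies in no $\Pi^0_2$ class of measure zero.

\section{Setup}\label{sec:setup}

\paradot{The universal mixture}
As in~\cite{CHS07}, let $M=\sum_\nu2^{-K(\nu)}\nu$, the sum running
over a standard enumeration of the enumerable semimeasures. If an
enumerable semimeasure $\nu$ is obtained effectively from $\mu$ and an
integer $n$, then
\begin{equation}\label{eq:mix}
 M-w\nu\ \text{ is a semimeasure for some }\ w\geqm2^{-K(\mu)-K(n)}.
\end{equation}
Other universal mixtures, and the usual priors defined by monotone
machines, have the same property~\cite{WSH11}. For them only the
constants below change. Theorem~\ref{thm:main} needs just $M\ge w\nu$,
so it holds for every maximal enumerable semimeasure.

Solomonoff's normalization of $M$ is the measure $\hat M$ with
$\hat M(b|x)=M(xb)/\sum_{a\in\X}M(xa)$. It satisfies
$\hat M(y|x)\ge M(y|x)$.

\paradot{Deficiency and its records}
On $S$ put
\[
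 Z:=M/\mu,\qquad d:=\log Z\ \ge\ -K(\mu).
\]
Both functions are enumerable. By Levin's criterion, a possible
sequence is random iff $d$ is bounded on its prefixes. Since $Z$ is a
non-negative supermartingale, $d(\o_{1:n})$ almost surely has a finite
limit $d_\infty\ge-K(\mu)$.

Call $u\in S$ a \emph{record} if
$\lceil d(u)\rceil>\lceil d(v)\rceil$ for all $v\prec u$. In particular
$\epsilon$ is a record. Let $J(x)$ be the number of records among the
prefixes of $x$. Then a possible sequence is random iff $J$ is bounded
on its prefixes.

\paradot{Measures of future loss}
For $x\in S$ the worst-case and the expected future loss are
\[
 R(x):=\sup_y\log\frac{\mu(y|x)}{M(y|x)},\qquad
 D(x):=\lim_{n\to\infty}\sum_{\ell(y)=n}\mu(y|x)\log\frac{\mu(y|x)}{M(y|x)}.
\]
The sums are non-decreasing in $n$. In the notation of~\cite{CHS07},
$D(x)\ln2$ is $D_{\ell(x)+1:\infty}(x)$, which bounds the expected sum
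of all future squared prediction errors. Let $\hat D$ be defined like
$D$, with $\hat M$ in place of $M$. Finally put
\[
 \Delta(x):=\sup_A\Big(\frac{\hat M(A)}{\hat M(x)}-\P_x(A)\Big),\qquad
 T(x):=\log\frac1{1-\Delta(x)},
\]
where $A$ ranges over prefix-free sets of prolongations of $x$. Thus
$\Delta(x)$ is the total variation distance between the two forecasts
of the entire future.

The Bretagnolle--Huber inequality~\cite{BH79} states that
$P(A)+Q(A^c)\ge2^{-\mathrm{KL}(P\|Q)-1}$ for distributions $P,Q$ and
every event $A$, with KL divergence in bits. It gives the first step of
\begin{equation}\label{eq:chain}
 T(x)-1\ \le\ \hat D(x)\ \le\ D(x)\ \le\ R(x)\ <\ \infty .
\end{equation}
Also, $D(x)=d(x)-\lim_n\E_x\,d(\o_{1:n})$, so Fatou's lemma gives
\begin{equation}\label{eq:fatou}
 D(x)\ \le\ \E_x\max\{d(x)-d_\infty,0\}.
\end{equation}

\section{Matching Posterior Bounds}\label{sec:main}

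We bound the smallest quantity in~(\ref{eq:chain}) from below and the
largest from above. Recall that a star denotes the maximum over
prefixes.

\begin{theorem}\label{thm:main}
Let $\mu$ be a computable measure, $x\in S$, and $J=J(x)$. Then
\begin{align}
 T^*(x)&\ \geqa\ \log J-2\log\log(J+1)-\log K(\mu),\label{eq:low}\\
 R^*(x)&\ \leqa\ \log J+K(\lceil\log J\rceil)+K(\mu).\label{eq:up}
\end{align}
The lower bound holds in the following sharper form: for every integer
$n\ge T^*(x)+1$,
\begin{equation}\label{eq:sharp}
 J\ \leqm\ n\,2^n\,(K(\mu)+n).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}. By~(\ref{eq:chain}), each of
$T^*$, $\hat D^*$, $D^*$ and $R^*$ equals
$\log J+O(\log\log(J+1)+K(\mu))$. Together with Levin's criterion this
gives a characterization of randomness.

\begin{corollary}\label{cor:ml}
For a possible sequence $\a$ the following are equivalent:
\begin{enumerate}
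\item[(a)] $\a$ is Martin-L\"of random;
\item[(b)] $\sup_lD(\a_{1:l})<\infty$;
\item[(c)] $\sup_l\hat D(\a_{1:l})<\infty$;
\item[(d)] $\limsup_l\Delta(\a_{1:l})<1$.
\end{enumerate}
\end{corollary}

The theorem of Blackwell and Dubins~\cite{BD62} gives $\Delta\to0$
almost surely. Corollary~\ref{cor:ml} supplies an opposite statement
with no exceptional set. On any possible sequence that is not random,
however slowly its deficiency grows, $\limsup\Delta=1$.

\begin{corollary}\label{cor:log}
Let $\a$ be non-random with $\mu(\a_t|\a_{<t})\ge\gamma>0$ for all $t$.
Then $d_l:=d(\a_{1:l})$ tends to infinity, and
\[
 D^*(\a_{1:l})=\log d_l+O(\log\log d_l),\qquad
 \limsup_{l\to\infty}\frac{D(\a_{1:l})}{\log d_l}=1 .
\]
The same holds for $\hat D$ and $R$.
\end{corollary}

\begin{proof}
One symbol raises $d$ by at most $\log(1/\gamma)$. So each record after
the first raises $\lceil d^*\rceil$ by at least $1$ and at most
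$\lceil\log(1/\gamma)\rceil$, and $J=\Theta(d^*)$ along $\a$. Moreover
$d^*-d\le R^*=O(\log d^*)$. Hence $d_l\to\infty$ and
$\log J=\log d_l+O(1)$, which gives the first formula. Since $D$ is
unbounded, $D=D^*$ infinitely often, which gives the second.
\end{proof}

\paradot{A converse to Solomonoff's bound}
One may also read $\mu$ as an arbitrary computable forecaster, run on
arbitrary data. Then $d(x)$ is its cumulative log-loss minus that of
$M$. Solomonoff's bound says $d(x)\ge-K(\mu)$. Suppose that $\mu$ gives
each symbol probability at least $\gamma$, and that $\Delta\le0.99$ on
all prefixes of $x$. Then~(\ref{eq:sharp}) gives
\[
 d(x)\ \leqm\ K(\mu)\,\lceil\log(1/\gamma)\rceil ,
\]
whatever the length of $x$. A slight but permanent overlap with the
long-range forecasts of $M$ already forces bounded regret.

\paradot{Examples}
For a fair coin and $x=0^m$ we have $J=m+O(1)$. Also
$R(0^k)\geqa K(k)$, because $M(0^k1)\leqm2^{-K(k)}$ and $M(0^k)\geqm1$.
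Since $\max_{k\le m}K(k)=\log m+K(\lceil\log m\rceil)+O(1)$, the
bound~(\ref{eq:up}) is attained within a constant.

For general measures the number of records cannot be replaced by the
deficiency. Let $\mu(1|0^k)=2^{-k-2}$, with fair coin flips after the
first $1$. For $x=0^k1$ we have $d(x)=k-K(k)+O(1)$, so
$K(\lceil d(x)\rceil)$ is unbounded. But $J(x)=O(1)$, and
hence $R(x)=O(1)$.

\paradot{Why the statement takes this form}
Let $\mu$ be the fair coin. First, the maximum over prefixes is needed.
Every string has a prolongation with $D$ as small as we like, since
$\E_xD(\o_{1:n})\to0$. It also has a prolongation with $d$ as large as
we like. Alternating the two gives a non-random sequence with
$\liminf D=0$.

Second, the next symbol alone does not suffice. Draw independent bits
with probability $\frac12+\frac1{4\sqrt t}$ of a one at time $t$.
Almost surely the next-symbol predictions of $M$ tend to $\frac12$, yet
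by Kakutani's theorem the sequence is not random for $\mu$.

Third, the lower bound fails for general Bayes mixtures. Let $\mu_k$
print $0^k$ and then flip fair coins, and let
$\xi=\frac12\mu+\sum_{k\ge1}2^{-k-1}\mu_k$. The ratio $\xi/\mu$ equals
$(l+2)/2$ at $0^l$ and is at least $(l+1)/2$ on all prolongations. So
it is unbounded along $0^\infty$, while the future loss of $\xi$ tends
to zero.

\section{Future Loss on Random Sequences}\label{sec:random}

On a random sequence $D$ is bounded, and additive constants hide its
behaviour. We now determine it within a multiplicative constant, by an
expression that does not involve $M$.

Call an enumerable set $H\subseteq\X^*$ an \emph{alarm}. It
\emph{rings} on $\o$ at time $t$ if $\o_{1:t}\in H$. For $x\in S$ put
\[
 N_H(x):=\P_x[H\text{ rings at some }t\ge\ell(x)],\qquad
 \lambda_H(x):=N_H(x)-\P_x(H^\infty).
\]
Thus $\lambda_H(x)$ is the probability that the alarm has a last ring
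and that this ring is not in the past. Let $H_{i,r}$ be the set
enumerated by the $i$th oracle machine from the oracle
$r\in\{0,1\}^\infty$. Averaging over machines and over uniformly
distributed $r$, define
\[
 \Lambda(x):=\sum_i2^{-K(i)}\int\lambda_{H_{i,r}}(x)\,dr .
\]
For a semimeasure $\rho$, let
$\leak_\rho(x):=\rho(x)-\lim_n\sum_{\ell(y)=n}\rho(xy)$ be the mass
that it loses from $x$ onwards.

\begin{lemma}\label{lem:alarm}
The function $\nu_H:=\mu N_H$, extended by zero outside $S$, is a
semimeasure, enumerable uniformly from $\mu$ and an enumeration of $H$.
It satisfies $\leak_{\nu_H}=\mu\lambda_H$ on $S$. Almost surely
$N_H(\o_{1:n})$ tends to $1$ on $H^\infty$ and to $0$ elsewhere.
\end{lemma}

\begin{proof}
Let $U_m$ be the effectively open set of sequences on which $H$ rings
at some time $t\ge m$. These sets decrease to $H^\infty$, and
$\sum_{\ell(y)=n}\nu_H(xy)=\mu([x]\cap U_{\ell(x)+n})$. This proves the
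first two statements. For $\ell(x)\ge m$ we have
$\P_x(H^\infty)\le N_H(x)\le\P_x(U_m)$. The last statement follows from
L\'evy's zero-one law on letting $m\to\infty$.
\end{proof}

\begin{theorem}\label{thm:order}
For every computable measure $\mu$ there are constants $c,C>0$ such
that for all $x\in S$
\[
 c\,2^{-d(x)}\Lambda(x)\ \le\ D(x)\ \le\ C\,(1+d(x)^2)\,\Lambda(x).
\]
In particular, $D(\a_{1:l})=\Theta(\Lambda(\a_{1:l}))$ on every random
sequence $\a$.
\end{theorem}

\begin{proof}
The function $\nu=\sum_i2^{-K(i)}\int\nu_{H_{i,r}}\,dr$ is an
enumerable semimeasure, and $\leak_\nu=\mu\Lambda$ by dominated
convergence. By~(\ref{eq:mix}), $\leak_M\ge w\mu\Lambda$ for some
$w>0$. Jensen's inequality now gives
\[
 D(x)\ \ge\ -\log\Big(1-\frac{\leak_M(x)}{M(x)}\Big)
 \ \ge\ \frac{\leak_M(x)}{M(x)}\ \ge\ w\,2^{-d(x)}\Lambda(x).
\]

For real $q$ let $H(q):=\{z\in S:d(z)>q\}$. If $q<d(x)$, then
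$x\in H(q)$. If $d_\infty<q$, then only finitely many prefixes of $\o$
lie in $H(q)$. So~(\ref{eq:fatou}) gives
\[
 D(x)\ \le\ \int_{-K(\mu)}^{d(x)}\P_x[d_\infty<q]\,dq
 \ \le\ \int_{-K(\mu)}^{d(x)}\lambda_{H(q)}(x)\,dq .
\]
Some oracle machine uses $r$ to sample $q$ with the Cauchy density
$1/(\pi(1+q^2))$ and then enumerates $H(q)$. Its term in $\Lambda(x)$
is at least a positive constant times the last integral divided by
$1+K(\mu)^2+d(x)^2$.
\end{proof}

The condition for vanishing loss needs only deterministic alarms. It
says that an event which keeps recurring becomes almost certain to
recur forever.

\begin{definition}
A possible sequence $\a$ is \emph{inductive} for $\mu$ if, for every
alarm $H$ with $\a\in H^\infty$, we have $\P_x(H^\infty)\to1$ as $x$
runs through the prefixes of $\a$ that lie in $H$.
\end{definition}

An inductive sequence lies in no null set $H^\infty$. So it is weakly
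2-random, and in particular random.

\begin{theorem}\label{thm:zero}
Let $\mu$ be a computable measure and $\a$ a possible sequence. Then
$D(\a_{1:l})\to0$ if and only if $\a$ is inductive. If $\mu$ is
atomless, this is also equivalent to $\hat D(\a_{1:l})\to0$, and to
$\Delta(\a_{1:l})\to0$.
\end{theorem}

\begin{proof}
Let $D\to0$ along $\a$. By Corollary~\ref{cor:ml}, $\a$ is random. By
Theorem~\ref{thm:order}, $\Lambda\to0$ along $\a$, and hence
$\lambda_H\to0$ for every alarm $H$. For $x\in H$ we have
$\lambda_H(x)=1-\P_x(H^\infty)$. So $\a$ is inductive.

Conversely, let $\a$ be inductive. Then $d\le C$ on its prefixes for
some $C$. Fix a rational $\tau>0$. For a prefix $x$, let $q$ be the
multiple of $\tau$ with $d(x)-\tau\le q<d(x)$. Only finitely many $q$
occur, each $H(q)$ is an alarm, and $x\in H(q)$. So for all
sufficiently long prefixes $x$,
\[
 \P_x[d_\infty<q]\ \le\ 1-\P_x(H(q)^\infty)\ \le\ \tau .
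\]
By~(\ref{eq:fatou}), $D(x)\le\tau+\tau(C+K(\mu))$. Hence $D\to0$.

Finally, $D\to0$ implies $\hat D\to0$ by~(\ref{eq:chain}), and this
implies $\Delta\to0$ by Pinsker's inequality. Section~\ref{sec:norm}
shows that for atomless $\mu$, $\Delta\to0$ implies that $\a$ is
inductive.
\end{proof}

\section{Properties of the New Randomness Notion}\label{sec:prop}

Call a possible sequence $\a$ a \emph{$\Pi^0_2$ density-one point} if
$\P_{\a_{1:l}}(G)\to1$ for every $\Pi^0_2$ class $G$ containing $\a$.

\begin{lemma}\label{lem:density}
Every $\Pi^0_2$ density-one point is inductive. The converse holds for
all $\a$ with $\gamma:=\inf_t\mu(\a_t|\a_{<t})>0$.
\end{lemma}

\begin{proof}
The first statement is immediate. For the second, let $\a$ be inductive
and $\a\in G=H^\infty$. The alarm $F=\{z\in S:N_H(z)>\frac12\}$
contains $H\cap S$. By Lemma~\ref{lem:alarm}, $F^\infty$ and $G$ differ
by a null set. Thus $\P_x(G)\to1$ along the prefixes of $\a$ in $F$.
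Once $1-\P_x(G)<\gamma/2$, the next prefix $x'$ satisfies
$N_H(x')\ge\P_{x'}(G)>\frac12$, so it lies in $F$ too. Hence all
sufficiently long prefixes lie in $F$.
\end{proof}

\begin{theorem}\label{thm:position}
\begin{enumerate}
\item[(a)] Every sequence that is weakly 2-random relative to $0'$ is
inductive.
\item[(b)] If $\mu$ is atomless, no sequence computable from $0'$ is
inductive. In particular, some random sequence is not inductive.
\item[(c)] For the fair coin, some 2-random sequence is not inductive,
and some inductive sequence is not 2-random.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $G$ be a $\Pi^0_2$ class and $\tau>0$ rational. The condition
$\P_x(G)<1-\tau$ on $x$ is enumerable relative to $0'$. So the members
of $G$ with infinitely many such prefixes form a $\Pi^0_2$ class
relative to $0'$. It is null by L\'evy's law. Now use
Lemma~\ref{lem:density}.

(b) If $0'$ computes $\a$, then $\{\a\}$ is a null $\Pi^0_2$ class. The
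leftmost member of a non-empty $\Pi^0_1$ class of random sequences is
random and computable from $0'$.

(c) Let $G$ be a non-empty class of 2-random sequences that is
$\Pi^0_1$ relative to $0'$, and let $\a$ be its leftmost member.
Whenever $\a_{l+1}=1$ we have $\P_{\a_{1:l}}(G)\le\frac12$. By
Lemma~\ref{lem:density}, $\a$ is not inductive.

For the other example we force with closed sets of positive measure, a
method applied to density questions by Day and Miller~\cite{DM15}. Call
$Q$ a \emph{condition} if it is $\Pi^0_1$ relative to $0'$ and its
measure is positive and computable from $0'$. Equivalently, $\mu(Q)>0$
and $Q$ is the intersection of a decreasing $0'$-computable sequence of
clopen sets $Q_n$ with $\mu(Q_n\setminus Q)\le4^{-n}$. Every $\Pi^0_1$
class of positive measure is a condition. So is the intersection of two
conditions, if it has positive measure. We shrink conditions in two
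ways.

First, let $G$ be a $\Pi^0_2$ class. Its complement is a countable
union of $\Pi^0_1$ classes. If $\mu(Q\setminus G)>0$, intersecting $Q$
with one of them gives a condition disjoint from $G$. Otherwise, for
$n\ge1$ let $W_n$ be the union of the cylinders $[z]$ with
$\P_z(Q_n\setminus Q_{n+1})>2^{-n}$. These sets are clopen, uniformly
computable from $0'$, and $\mu(W_n)\le2^{-n}$. So
$Q'=Q\setminus\bigcup_{n\ge n_0}W_n$ is a condition for large $n_0$.
Let $\o\in Q'$ and $n\ge n_0$. Every sufficiently long prefix $z$ of
$\o$ has $[z]\subseteq Q_n$, and hence
$1-\P_z(G)\le1-\P_z(Q)\le\sum_{m\ge n}2^{-m}$. So $G$ has density one
at every point of $Q'$.

Second, let $U$ be a component of a universal Martin-L\"of test
relative to $0'$. The numbers $\mu(Q\cap[z])$ are uniformly computable
from $0'$. So $0'$ computes a sequence $\beta$ with
$\mu(Q\cap[\beta_{1:l}])>0$ for all $l$. Since $\beta\in U$, for large
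$l$ the condition $Q\cap[\beta_{1:l}]$ is contained in $U$.

Treat all $G$ and all $U$ in turn. By compactness the resulting nested
conditions have a common point. It is a $\Pi^0_2$ density-one point and
is not 2-random.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The lower bound rests on the following idea. If $M$ always keeps some
of its weight on futures that $\mu$ also expects, then this weight
takes no part in the next large rise of the deficiency. A competitor
that copies $M$, but stakes the idle weight as well, gains a fixed
factor at every rise. Universality limits the total gain, and with it
the number of rises. For the upper bound we show that the peak value of
$Z$ can be secured, on all paths with at most $j$ records, at a cost
of~$O(j)$.

The difficulty is that neither $\Delta$ nor $J$ changes monotonically
while $M$ is enumerated. A path can look suitable at many stages and
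unsuitable in between. We deal with this by freezing the enumeration
at a node for as long as its path looks unsuitable.

Since $S$ is enumerable, we can compute from $\mu$ finite tables of
rational-valued semimeasures $M_0\le M_1\le\dots$, with supports in
$S$, that converge to $M$ on $S$. Put $Z_s=M_s/\mu$ on $S$.

\begin{lemma}\label{lem:freeze}
Let $G_0,G_1,\dots\subseteq S$ be sets closed under prefixes, and put
\[
 \nu_t(z):=\max\{M_s(z):s\le t,\ z\in G_s\},\qquad\max\emptyset:=0 .
\]
Then $\nu_0\le\nu_1\le\dots$ are semimeasures with finite supports, and
$\nu_t=M_t$ on $G_t$. For all $u$ and $t$, either $\nu_t$ vanishes on
all prolongations of $u$, or there is a last stage $s\le t$ with
$u\in G_s$, and
\begin{equation}\label{eq:last}
 \nu_t(u)=M_s(u),\qquad \nu_t(z)\le M_s(z)\quad\text{for all }z\succeq u .
\end{equation}
\end{lemma}

\begin{proof}
If $z\succeq u$ lies in $G_{s'}$, so does $u$. This gives the
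alternative and~(\ref{eq:last}). By~(\ref{eq:last}), $\nu_t$ inherits
the semimeasure inequality at $u$ from $M_s$. The rest is clear.
\end{proof}

In both applications of the lemma we write $Y_t=\nu_t/\mu$ on $S$.

\paradot{The lower bound}
Fix $n\ge1$ and put $\delta=2^{-n}$. For $u$ with $M_s(u)>0$ let
\[
 \beta_s(u):=\max_A\Big(\frac{M_s(A)}{M_s(u)}-\P_u(A)\Big),
\]
where $A$ ranges over prefix-free sets of prolongations of $u$. It
suffices to consider subsets of the finite support of $M_s$, so
$\beta_s(u)$ is a computable real. Hence there is a terminating test
that accepts $(s,u)$ if $\beta_s(u)\le1-\frac32\delta$, and rejects it
if $\beta_s(u)>1-\delta$ or $M_s(u)=0$. Let $G_s$ consist of the
strings all of whose prefixes are accepted at stage $s$.

The semimeasures $\nu_t$ of Lemma~\ref{lem:freeze} are then uniformly
computable. By~(\ref{eq:last}), for \emph{all} $t$, all $u\in S$ and
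all prefix-free sets $A$ of prolongations of $u$,
\begin{equation}\label{eq:idle}
 \nu_t(A)\ \le\ \big(1-\delta+\P_u(A)\big)\,\nu_t(u).
\end{equation}

For $u\preceq z$ in $S$, a \emph{ladder from $u$ to $z$ at stage $s$}
is a chain $u\preceq u_1\prec\dots\prec u_m\preceq z$ such that
\[
 Y_s(u_{i+1})>2\,Y_s(v)\qquad\text{whenever }1\le i<m
 \text{ and }u\preceq v\preceq u_i .
\]
Let $j_s(u,z)$ be the largest possible $m$. Put
\[
 \eta:=\frac{\delta}{8(2n+4)},\qquad\Gamma:=\frac4\delta .
\]

\begin{claim}\label{cl:low}
For all $t$, all $u\in S$ and all prefix-free sets $A\subseteq S$ of
prolongations of $u$,
\[
 \sum_{z\in A}\ \max_{s\le t}\ \nu_s(z)\,2^{\eta j_s(u,z)}\ \le\ \Gamma\,\nu_t(u).
\]
\end{claim}

Assume the claim for now, and let
$f(z):=\Gamma^{-1}\sup_s\nu_s(z)2^{\eta j_s(\epsilon,z)}$, with $f=0$
outside $S$. Ladders are defined by strict inequalities between
computable reals, so $f$ is enumerable. By the claim, $f(A)\le1$ for
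every prefix-free $A$. The supremum of $f(A)$ over finite prefix-free
sets $A$ of prolongations of $z$ is therefore an enumerable semimeasure
in $z$, and it dominates $f$. By~(\ref{eq:mix}),
\begin{equation}\label{eq:dom}
 f\ \leqm\ 2^{K(\mu)+K(n)}M .
\end{equation}

Now let $n\ge T^*(x)+1$, so that $\Delta(u)\le1-2\delta$ for all
$u\preceq x$. For such $u$ and every $A$ as in the definition of
$\beta_s(u)$, we have $M(A)\le M(u)$ and so
\[
 \frac{M_s(A)}{M_s(u)}\ \le\ \frac{M(A)}{M(u)}+\Big(\frac{M(u)}{M_s(u)}-1\Big),
 \qquad \frac{M(A)}{M(u)}\ \le\ \frac{\hat M(A)}{\hat M(u)} .
\]
Hence $\limsup_s\beta_s(u)\le1-2\delta$. So for all large $s$ we have
$x\in G_s$, and $Y_s=Z_s$ on the prefixes of $x$.

The first, third, fifth, \dots\ records among these prefixes satisfy
the ladder inequalities for $Z$. The inequalities are strict, so they
hold for $Z_s$ when $s$ is large. Thus
$f(x)\ge\Gamma^{-1}M(x)2^{\eta J/2}$, and~(\ref{eq:dom}) gives
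\[
 \eta J/2\ \leqa\ K(\mu)+K(n)+n .
\]
This proves~(\ref{eq:sharp}).

To deduce~(\ref{eq:low}), take $n=\lceil T^*(x)\rceil+1$. If
$n\ge\log(J+1)$, then~(\ref{eq:low}) is immediate. Otherwise
$K(\mu)+n\le2nK(\mu)$ and~(\ref{eq:sharp}) give
$\log J\leqa n+2\log\log(J+1)+\log K(\mu)$.

\begin{proof}[Proof of Claim~\ref{cl:low}]
Fix $t_0$. We prove the claim for all $t\le t_0$ by downward induction
on $\ell(u)$. If $\nu_t(u)=0$, both sides vanish. This covers all
sufficiently long $u$. So let $\nu_t(u)>0$.

We divide the stages into epochs according to the size of $\nu_s(u)$.
Put $r_1=t$. Let $r_{i+1}$ be the last stage $s$ with
$0<\nu_s(u)\le\frac\delta8\nu_{r_i}(u)$, as long as there is one. Epoch
$i$ consists of the stages $s\le r_i$ with
$\nu_s(u)>\frac\delta8\nu_{r_i}(u)$. The epochs cover all stages
$s\le t$ with $\nu_s(u)>0$, and the other stages contribute nothing.
Also
\begin{equation}\label{eq:epochs}
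 \sum_i\nu_{r_i}(u)\ \le\ \frac{\nu_t(u)}{1-\delta/8}.
\end{equation}

Consider one epoch, with last stage $r$. Let $V$ be the set of minimal
$v\succeq u$ in $S$ with $Y_r(v)>\frac2\delta Y_r(u)$. These are proper
prolongations of $u$. From $\nu_r(V)\le\nu_r(u)$ we get
$\P_u(V)\le\delta/2$, and then~(\ref{eq:idle}) gives
\[
 \nu_r(V)\ \le\ (1-\delta/2)\,\nu_r(u).
\]

Take a ladder from $u$ to $z$ at a stage $s$ of this epoch. Let
$u_1,\dots,u_k$ be those of its nodes that have no prefix in $V$. If
$k\ge2$, then
\[
 2^{k-1}Y_s(u)\ <\ Y_s(u_k)\ \le\ Y_r(u_k)\ \le\ \frac2\delta\,Y_r(u)
 \ <\ \frac{16}{\delta^2}\,Y_s(u).
\]
So $k\le2n+4$ in every case. The remaining nodes, if there are any,
form a ladder from $v$ to $z$, where $v$ is the prefix of $z$ in $V$.
Therefore
\[
 j_s(u,z)\ \le\
 \begin{cases}
  2n+4&\text{if $z$ has no prefix in $V$},\\
  2n+4+j_s(v,z)&\text{if $v\preceq z$ and $v\in V$}.
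 \end{cases}
\]

Note that $2^{\eta(2n+4)}=2^{\delta/8}\le1+\delta/8$. The strings
$z\in A$ of the first kind have total $\nu_r$-weight at most
$\nu_r(u)$. For those of the second kind we apply the induction
hypothesis at each $v\in V$, with $r$ in place of $t$. This yields
\begin{align*}
 \sum_{z\in A}\ \max_{s\text{ in the epoch}}\nu_s(z)2^{\eta j_s(u,z)}
 &\ \le\ (1+\delta/8)\big(\nu_r(u)+\Gamma\nu_r(V)\big)\\
 &\ \le\ (1+\delta/8)(1-\delta/4)\,\Gamma\nu_r(u)\\
 &\ \le\ (1-\delta/8)\,\Gamma\nu_r(u).
\end{align*}
Summing over the epochs and using~(\ref{eq:epochs}) completes the
induction.
\end{proof}

\paradot{The upper bound}
Fix $n\ge0$ and put $j=2^n$. This time let $G_s$ be the set of $z\in S$
such that every chain $u_0\prec\dots\prec u_j\preceq z$ has an index
$i<j$ with
\begin{equation}\label{eq:few}
 Z_s(u_{i+1})\ <\ 2\,Z_s^*(u_i).
\end{equation}
These sets are closed under prefixes and uniformly enumerable. So the
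limit $\nu=\lim_t\nu_t$ of the semimeasures of Lemma~\ref{lem:freeze}
is enumerable.

\begin{claim}\label{cl:up}
For every $t$ we have $\E_\epsilon\sup_lY_t(\o_{1:l})\le8j$.
\end{claim}

Assume the claim, and let $h(\o)=\sup_l\nu(\o_{1:l})/\mu(\o_{1:l})$.
By monotone convergence $\E_\epsilon h\le8j$. As in the usual proof of
deficiency conservation (see~\cite{CHS07,Nov16}), we spread this weight
over the future in proportion to $\mu$. That is, we use the enumerable
semimeasure
\[
 \psi(z):=\frac1{8j}\int_{[z]}h\,d\mu .
\]

Let $J(u)\le j$. Then no chain $u_0\prec\dots\prec u_j\preceq u$ has
$Z(u_{i+1})\ge2Z^*(u_i)$ for all $i<j$. Indeed, each of its $j$ steps
would contain a record, and $\epsilon$ is one more. Since
(\ref{eq:few}) is strict, $u\in G_s$ for all large $s$. So
$\nu(u)=M(u)$, and $h\ge Z(u)$ on $[u]$. By~(\ref{eq:mix}), for all $y$,
\[
 M(uy)\ \geqm\ 2^{-K(\mu)-K(n)}\psi(uy)
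 \ \ge\ 2^{-K(\mu)-K(n)-n-3}\,M(u)\,\mu(y|u).
\]
Thus $R(u)\leqa n+K(n)+K(\mu)$. With $n=\lceil\log J(x)\rceil$ this
applies to every $u\preceq x$, which proves~(\ref{eq:up}).

\begin{proof}[Proof of Claim~\ref{cl:up}]
The proof is a double count, similar in spirit to the charging argument
in~\cite[Lemma~3.2]{BK26}. Write $\rho=\nu_t$ and $Y=Y_t$. We may
assume $\rho(\epsilon)>0$.

Let $B_0=\{\epsilon\}$. Let $B_{i+1}$ consist, for each $u\in B_i$, of
the minimal prolongations $z\in S$ of $u$ with $Y(z)>4Y(u)$. Put
$B=\bigcup_iB_i$. Along any path the members of $B$ occur in the order
$B_0,B_1,\dots$, and from a member $u$ onwards $Y$ stays at most
$4Y(u)$ until the next member. So $Y^*(u)=Y(u)$ for $u\in B$, and
$Y(u')>4Y(u)$ for $u\prec u'$ in $B$. Moreover
\[
 \sup_lY(\o_{1:l})\ \le\ 4\sum_{u\in B,\ u\prec\o}Y(u).
\]
The right side has expectation $4\sum_{u\in B}\rho(u)$. It remains to
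show that $\sum_{u\in B}\rho(u)\le2j$.

Let $e(z)=\rho(z)-\sum_b\rho(zb)\ge0$. As $\rho$ has finite support,
$\rho(u)=\sum_{z\succeq u}e(z)$. For $z$ in the support, let $s(z)$ be
the last stage $s\le t$ with $z\in G_s$. Say that such a $z$
\emph{pays for} $u\in B$ if $u\preceq z$ and
$M_{s(z)}(u)\ge\rho(u)/2$.

The strings that pay for a given $u\in B$ have total $e$-weight at
least $\rho(u)/2$. To see this, let $A$ be the set of minimal
prolongations of $u$ in the support that do not pay for $u$. If $A$ is
empty, there is nothing to prove. Otherwise let $s=\max_{z\in A}s(z)$.
The prolongations that do not pay have total $e$-weight at most
\[
 \rho(A)\ \le\ M_s(A)\ \le\ M_s(u)\ <\ \rho(u)/2 .
\]

Each $z$ pays for at most $j$ members of $B$. Suppose that it pays for
$u_0\prec\dots\prec u_j$, and let $s=s(z)$. All prefixes of $z$ lie in
$G_s$, so $Z_s\le Y$ on them. Then for all $i<j$,
\[
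 Z_s(u_{i+1})\ \ge\ \tfrac12Y(u_{i+1})\ >\ 2Y(u_i)\ =\ 2Y^*(u_i)\ \ge\ 2Z_s^*(u_i),
\]
which contradicts $z\in G_s$.

Together these give
$\frac12\sum_{u\in B}\rho(u)\le j\sum_ze(z)\le j$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:zero} for the Normalized Predictor}\label{sec:norm}

The lower bound in Theorem~\ref{thm:order} used the mass that $M$
loses, and normalization puts this mass back. We therefore make $M$
lose mass many times along one path. Since $Z$ is bounded below, the
accumulated normalization factors then make $\hat M$ overestimate that
path.

Let $\mu$ be atomless and let $\Delta\to0$ along $\a$. By
Corollary~\ref{cor:ml}, $Z\le C$ on the prefixes of $\a$ for some $C$.
Fix an alarm $H$, without loss of generality contained in $S$. We will
find $p>0$ such that
\begin{equation}\label{eq:goal}
 \Delta(x)\ \ge\ p\,\big(1-\P_x(H^\infty)\big)
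 \qquad\text{for all prefixes $x\in H$ of $\a$}.
\end{equation}
This implies that $\a$ is inductive.

\paradot{A second alarm}
For $z\in S$, compute a child $g(z)=zb$ with $\mu(b|z)\ge1/(2|\X|)$.
Let $k$ be a power of two and put $p=4^{-2|\X|(k+2)}$. Let $W$ be the
smallest set that contains $H$ and has the following property: if
$z\in W$ and $N_H(z)>p/2$, then all children of $z$ in $S$ belong to
$W$. Put
\[
 F:=\{g^i(z):z\in W,\ i\ge0\}.
\]
This is an alarm, enumerable uniformly in $k$. So $M-w\nu_F$ is a
semimeasure with $w\ge c\,2^{-K(k)}$, where $c>0$ depends only on $\mu$
and $H$. Along powers of two, $k2^{-K(k)}\to\infty$. Fix $k$ so large
that
\begin{equation}\label{eq:k}
 2^{-K(\mu)}C^{-1}\exp\big(wk/(2C)\big)\ \ge\ 2 .
\end{equation}

Let $x\in H$ be a prefix of $\a$, and let $V$ be the set of minimal
$v\succeq x$ in $S$ with $N_H(v)\le p/2$. Then $V\subseteq W$. By
Lemma~\ref{lem:alarm}, $\P_x(V)\ge1-\P_x(H^\infty)$.

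\paradot{Mass lost along one path}
Fix $v\in V$, and put $v_i=g^i(v)$ and $e_i=1-\mu(v_{i+1})/\mu(v_i)$.
As $\mu$ is atomless, $\sum_ie_i=\infty$. Let $m$ be least with
$\sum_{i<m}e_i\ge k+1$. This sum is at most $k+2$, and
$1-e_i\ge\exp(-e_i/(1-e_i))\ge\exp(-2|\X|e_i)$. Hence
\begin{equation}\label{eq:likely}
 \mu(v_i)\ \ge\ p\,\mu(v)\qquad(i\le m).
\end{equation}
Since $N_H(v)<p$, none of $v_0,\dots,v_m$ lies in $H$.

For $i<m$, let $O_i$ be the set of children of $v_i$ in $S$ other than
$v_{i+1}$. We claim that $\nu_F(o)\le\nu_H(o)$ for $o\in O_i$. Let
$z\in F$ prolong $o$. Then $z$ is obtained by iterating $g$ from some
$z'\in W$, and $z'\succeq o$ because $g(v_i)\ne o$. By the definition
of $W$, some $u\in H$ with $u\preceq z'$ has $N_H(u')>p/2$ whenever
$u\preceq u'\prec z'$. This forces $u\succ v$. As $u$ is none of
$v_0,\dots,v_i$, we get $u\succeq o$. So on a prolongation of $o$, a
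ring of $F$ at a time $\ge\ell(o)$ entails such a ring of $H$, which
proves the claim.

All $v_i$ lie in $F$. So the mass that $\nu_F$ loses in one step at
$v_i$ is $c_i\mu(v_i)$, where $c_i=e_i-\nu_F(O_i)/\mu(v_i)\ge0$. The
union of the $O_i$ is prefix-free, so by~(\ref{eq:likely})
\[
 \sum_{i<m}c_i\ \ge\ k+1-\frac{\nu_H(v)}{p\,\mu(v)}\ \ge\ k .
\]

\paradot{The effect of normalization}
Let $\sigma(u)=1-\sum_bM(b|u)$. Since $M-w\nu_F$ is a semimeasure,
$\sigma(v_i)\ge wc_i/Z(v_i)$. For $z\succeq x$ in $S$,
\[
 L(z):=\frac{\hat M(z)/\hat M(x)}{\mu(z)/\mu(x)}
 =\frac{Z(z)}{Z(x)}\prod_{x\preceq u\prec z}\frac1{1-\sigma(u)}
 \ \ge\ \frac{Z(z)}{C}\exp\Big(\sum_{x\preceq u\prec z}\sigma(u)\Big).
\]
If $Z(v_i)\ge2C$ for some $i<m$, then $L(v_i)\ge2$. Otherwise
$\sum_{i<m}\sigma(v_i)\ge wk/(2C)$, and $L(v_m)\ge2$
by~(\ref{eq:k}).

For each $v\in V$, choose one such node with $L\ge2$. The chosen nodes
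form a prefix-free set $A$, and by~(\ref{eq:likely})
\[
 \Delta(x)\ \ge\ \frac{\hat M(A)}{\hat M(x)}-\P_x(A)\ \ge\ \P_x(A)\ \ge\ p\,\P_x(V).
\]
This proves~(\ref{eq:goal}) and completes the proof of
Theorem~\ref{thm:zero}.

\section{Discussion}\label{sec:disc}

\paradot{Conclusion}
For a computable environment, every possible sequence falls into one of
three cases. If it is not random, the future loss is unbounded, and its
running maximum is asymptotic to $\log J$. If it is random but not
inductive, the loss is bounded and does not tend to zero. If it is
inductive, the loss tends to zero. In the last two cases the loss has
the order of $\Lambda$. None of this depends on the choice of universal
machine.

\paradot{Dependence on the environment}
Theorem~\ref{thm:main} isolates the part of the loss that is caused by
an atypical past. The cost of learning $\mu$ appears only in its error
term. That cost is the subject of the term $K_*(\mu|x*)$
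in~\cite{CHS07}, and we make no claim about its optimality.

\paradot{Open problems}
The upper bound in Theorem~\ref{thm:main} is attained within a
constant, but we do not know whether the term $-2\log\log(J+1)$ in the
lower bound can be removed. We also do not know whether inductive
sequences are $\Pi^0_2$ density-one points for every computable
measure. For the normalized predictor, it remains to find the analogue
of Theorem~\ref{thm:order}, and the condition for vanishing loss when
$\mu$ has atoms.

\end{document}
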